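# All or Nothing: How Much Robustness Polynomial Degree Can Buy

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the sparse coding model of Allen-Zhu and Li, with dimension $d$ and sparsity $k$, a linear classifier tolerates perturbations of norm about $1/\sqrt d$, while a ReLU network can tolerate about $1/\sqrt k$. We ask how the best radius of a *polynomial* classifier moves between these values as its degree grows.

We show that it jumps. Let the nonzero coefficients follow a power law with dynamic range $K\le k^{1/40}$, and let the inputs carry a small Gaussian noise. Then polynomials of degree $o(K)$ have **the same optimal robust error as affine classifiers**, up to $o(1)$, and every accurate one is fooled by the same dense perturbation. Degree $O(K\log d)$ reaches the best radius of any classifier. The lower bound assumes nothing about weights, margins or training.

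For noiseless worst-case inputs, beating the linear radius by 1% takes degree $\widetilde\Theta(\sqrt k)$, and this degree already gives the optimal radius up to a constant. We also characterize the robust threshold degree of every Boolean function up to a constant factor, which yields a halfspace on $n$ bits of robust threshold degree $\Theta(n)$.

## 1 Introduction

Allen-Zhu and Li [1] study adversarial training on inputs that are $k$-sparse combinations of $d$ orthonormal features, with labels linear in the coefficients. They show that clean training leaves a *dense mixture* of all features in the neurons, which a small dense perturbation exploits. Adversarial training raises the $\ell_2$ robust radius to almost $1/\sqrt k$. A linear classifier only reaches $1/\sqrt d$.

They also ask whether a simpler model could replace the network, and prove that polynomials of constant degree cannot [1, Corollary 5.7]. The least degree that works is called the *robust threshold degree*. Their adversary has $\ell_\infty$ radius $d^{-c}$, for a small $c$ that depends on the degree, so its perturbation may be much longer than the input. This leaves open what happens at the radii where linear classifiers and networks actually differ.

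> **Questions**
>
> *How does the best robust radius grow from $1/\sqrt d$ to $1/\sqrt k$ with the degree? Which property of the data decides this? Can a low-degree model avoid the dense perturbation if we choose its coefficients freely?*

**Our results.** The deciding property is the *dynamic range* $K$, the ratio of the largest to the smallest nonzero coefficient. For power-law coefficients and small Gaussian noise, we prove the following.

1. Below degree $\min\{K,k^{1/40}\}$, polynomials gain nothing over affine classifiers. We compute their optimal robust error at every radius $\rho/\sqrt d$ (Theorem 4.1a).
2. In this range, every accurate polynomial is fooled by the dense perturbation of [1], just as often as the linear classifier is (Theorem 4.1b).
3. Degree $O(K\log d)$ has vanishing robust error at every radius $o(1/\sqrt k)$, and no classifier does better (Theorem 4.3).

> **The All-or-Nothing Principle**
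>
> Until its degree reaches the dynamic range of the data, a polynomial classifier cannot tell a change in the sparse signal from a dense shift of the input. A logarithmic factor later, it can be optimally robust.

**Our contribution to computational complexity.** For worst-case inputs we locate the jump, up to logarithmic factors, at the full dynamic range $\sqrt k$ allowed in [1] (Theorem 4.4). The proof uses a general fact: a robust polynomial can be converted into one of the same degree with a margin. On the Boolean cube this gives a converse to Sherstov's theorem on making polynomials robust [14]. It also gives the largest possible gap between threshold degree and robust threshold degree, $1$ versus $\Omega(n)$ (Theorem 4.5).

### 1.1 Related Works

**Robustness and model complexity.** The closest result is [1, Corollary 5.7]. We raise the degree from a constant to $k^{\Omega(1)}$, lower the radius to the linear one, and give matching upper bounds. Their result covers every coefficient distribution in their model. Ours needs spread-out magnitudes, and Section 3 shows that some such condition is necessary. Nakkiran [12] gives other tasks where robust classifiers must be more complex than accurate ones. Our upper bound is a polynomial version of the thresholding defense in [1, 7].

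**Robust polynomials.** Buhrman et al. [4] introduced polynomials that approximate a function under input noise, and Sherstov [14] showed that robustness costs bounded approximants only a constant factor in degree. We study sign representation, where the cost turns out to be unbounded.

**Moment matching and polynomial thresholds.** Constructing moment-matched distributions by duality is classical [10], as is replacing coordinates one at a time [11]. The invariance principle of [11] needs low influences and is useful only up to about logarithmic degree. Results for polynomially large degree [6, 9, 16, 17] compare a distribution with the standard Gaussian. Both of our distributions are sparse and heavy-tailed, and we use a different argument, based on subharmonic functions. Restricting a polynomial to a measure-preserving circle is an idea we take from Kane [8].

## 2 Preliminaries

All limits are as $d\to\infty$. We assume $d^{c_0}\le k\le\sqrt d$ for a constant $c_0>0$, and write $\Phi$ for the standard normal distribution function.

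**Sparse coding model.** Let $\mathbf M$ be an orthogonal matrix and $w^\star\in\{\pm1\}^d$. The data are
$$x=\mathbf Mz+\xi,\qquad \xi\sim\mathcal N(0,\tfrac{\sigma^2}{d}\mathbf I),\qquad y=\operatorname{sign}(S),\qquad S=\langle w^\star,z\rangle .$$

**Assumption 2.1** (power-law coefficients). *Fix $\alpha\in(2,6)$ and let $2\le K\le\sqrt k$. Let $\nu$ have density proportional to $|t|^{-\alpha-1}$ on $1\le|t|\le K$. Then $z_j=t_j/\sqrt k$, where the $t_j$ are i.i.d. with law $(1-\frac kd)\delta_0+\frac kd\nu$.*

By Lindeberg's theorem, $S$ is asymptotically normal with variance $\Theta(1)$. When $K\to\infty$, the variance tends to $v:=\alpha/(\alpha-2)$.

**Robust error.** The error of $p$ at $\ell_2$ radius $\tau$ is
$$\mathcal E(p,\tau)=\Pr[\exists\delta:\ \|\delta\|_2\le\tau,\ \operatorname{sign}p(x+\delta)\ne y].$$
The clean error is $\mathcal E(p,0)$. Statements about $\ell_\infty$ assume $\mathbf M=\mathbf I$, as does the lower bound in [1].

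**The dense direction.** Let $u=\mathbf Mw^\star/d$. It has norm $1/\sqrt d$, and adding $bu$ to $x$ adds $b$ to the linear score $\langle\mathbf Mw^\star,x\rangle$.

## 3 Warmup Intuitions

**With one magnitude, cubics are robust.** Suppose there is no noise and every nonzero $z_j$ is $\pm1/\sqrt k$. Then $\sum_jw_j^\star\langle\mathbf M_j,x\rangle^3$ is robust on almost all inputs at every radius $o(1/\sqrt k)$. The cube is flat at zero, so it ignores small changes to inactive features.

**With many magnitudes, flatness is expensive.** To copy this construction, we need a polynomial that is flat at $0$ and close to $t$ for $1\le|t|\le K$. Bernstein's inequality forces degree $\Omega(K)$. An observation of this kind appears in [1, footnote 3].

**Why this is not a proof.** A classifier need not be a sum over features, and only its sign matters. By clearing denominators it can simulate rational functions, which can threshold one coordinate in degree $\mathrm{polylog}(K)$. Its values may also vary over an exponential range, so its moments need not say anything about its sign.

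## 4 Statements and Explanations of Our Main Results

### 4.1 Low Degree Buys Nothing

**Theorem 4.1** (nothing). *Let $k^{-1/10}\le\sigma\le O(1)$ and $1\le D=o(\min\{K,k^{1/40}\})$. Fix $\rho>0$. The following hold for every sequence of polynomials $p$ of degree at most $D$.*

*(a) Even if the adversary uses only multiples of $u$,*
$$\mathcal E(p,\rho/\sqrt d)\ \ge\ \Phi(2\rho/\sqrt v)-\tfrac12-o(1).$$

*(b) If $\mathcal E(p,0)=o(1)$, then*
$$\Pr[\operatorname{sign}p(x-\rho yu)\ne y]=2\Phi(\rho/\sqrt v)-1\pm o(1).$$

*(c) If $\sigma$ is a constant, then $\mathcal E(p,0)\ge\frac1\pi\arctan(\sigma/\sqrt v)-o(1)$.*

Each value is attained in degree one. When $\sigma=o(1)$, the affine function $\langle\mathbf Mw^\star,x\rangle-\rho$ can be fooled essentially only when $0\le S\le2\rho$, so it matches (a). The values in (b) and (c) are those of $\langle\mathbf Mw^\star,x\rangle$.

As $\rho$ grows, the bound in (a) tends to $1/2$ and the error in (b) tends to $1$. The attack in (b) does not depend on $p$, so it *transfers* between all accurate low-degree classifiers.

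**Corollary 4.2** (noiseless data). *Let $\sigma=0$ and let $D$ be as above. Every polynomial of degree at most $D$ has robust error at least $\frac12-o(1)$ at $\ell_\infty$ radius $1/\sqrt d$.*

*Remark.* The model of [1] also asks that $\Pr[|z_j|=1]=\beta/d$ for some constant $\beta>0$, which may be arbitrarily small. Adding such an atom changes the data by at most $\beta$ in total variation. So (a), (c) and Corollary 4.2 hold in their model with an extra loss of $\beta$.

*Remark.* Part (b) is false without noise. For $\sigma=0$, $\mathbf M=\mathbf I$ and $w^\star=\mathbf 1$, the function $\sum_jx_j-dx_1$ is accurate and constant along $u$.

### 4.2 Slightly Higher Degree Buys Everything

**Theorem 4.3** (all). *Let $0\le\sigma\le O(1)$. Some polynomial of degree $O(K\log d)$ has robust error $o(1)$ at every $\ell_2$ radius $o(1/\sqrt k)$ and every $\ell_\infty$ radius $o(1/k)$. No classifier has robust error $o(1)$ at $\ell_2$ radius $\Omega(1/\sqrt k)$ or at $\ell_\infty$ radius $\Omega(1/k)$.*

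Thus, for $K\le k^{1/40}$ and noise as in Theorem 4.1, vanishing robust error costs degree $\widetilde\Theta(K)$ at *every* radius from $1/\sqrt d$ to $o(1/\sqrt k)$.

### 4.3 Worst-Case Robust Threshold Degree

Now drop the distribution and the noise, and let
$$\mathcal Z=\{z:\ \|z\|_2\le1,\ \ |\langle w^\star,z\rangle|\ge1,\ \ z_j=0\text{ or }|z_j|\ge1/\sqrt k\text{ for all }j\}.$$
These vectors are $k$-sparse. Let $\deg(\tau)$ be the least degree of a polynomial that classifies $\mathbf Mz+\delta$ correctly for all $z\in\mathcal Z$ and $\|\delta\|_2\le\tau$.

**Theorem 4.4** (worst case). *Fix $\eta\in(0,1]$ and let $d$ be large.*

*(a) If $\tau<1/\sqrt d$, then $\deg(\tau)=1$.*

*(b) If $(1+\eta)/\sqrt d\le\tau\le1/(4\sqrt k)$, then $\Omega(\sqrt k/\log^2d)\le\deg(\tau)\le O(\sqrt k\log d)$.*

*(c) If $\tau\ge5/\sqrt k$, then no classifier succeeds.*

*The same holds in $\ell_\infty$, with $d$ and $k$ replacing $\sqrt d$ and $\sqrt k$ in the radii.*

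For a nonconstant $f:\mathcal X\to\{\pm1\}$ with $\mathcal X\subseteq\{\pm1\}^n$, define two quantities.

- $\deg^{\rm rob}_\pm(f)$ is the least degree of a polynomial $p$ with $f(x)p(x+\delta)>0$ for all $x\in\mathcal X$ and $\|\delta\|_\infty\le1/3$.
- $\operatorname{mdeg}(f)$ is the least $D$ such that some $p$ of degree at most $D$ has $|p|\le1$ on $\{\pm1\}^n$ and $fp\ge2^{-D}$ on $\mathcal X$.

**Theorem 4.5** (robustness equals margin). *For every such $f$, $\deg^{\rm rob}_\pm(f)=\Theta(\operatorname{mdeg}(f))$. Some explicit halfspace on $n$ bits has $\deg^{\rm rob}_\pm=\Theta(n)$.*

By contrast, $2n$ ReLU neurons compute any halfspace robustly, by rounding each coordinate.

## 5 Overview of the Proofs

**Two changes with the same moments.** We can add $\theta$ to the linear score by shifting the input along $u$, or by reweighting the law of the active coefficients. Only the second changes the label. When $D=o(K)$, the reweighting can be chosen so that both changes have exactly the same effect on the first $D$ moments of each coordinate.

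**From moments to signs.** For tiny $\gamma$, the sign of $p$ is close to $|p|^{\gamma-1}\operatorname{Re}p$, which is a difference of two subharmonic functions of $p$. Part of the law of each coordinate is a mixture of variables $c+r\cos\omega$ with $\omega$ uniform. We move these into the complex plane by replacing $\omega$ with $\omega+i\kappa$.

This move increases subharmonic averages. In one coordinate, the increase pays for exchanging the two moment-matched laws, however influential that coordinate is. Over all coordinates together, the increase is controlled by the *total* degree, with no dependence on $d$.

**From robustness to margin.** A robust polynomial keeps its sign along a short segment from the input toward the point where $|p|$ is largest. It cannot be too small on that segment, so averaging along the segment produces a margin.

## 6 Conclusion

In these sparse coding tasks there is no gradual trade-off between degree and robustness, outside a polylogarithmic window. Below the dynamic range, sensitivity to the dense direction belongs to the whole model class, and no training method can remove it.

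Two cases remain open. For $K>k^{1/40}$, our average-case bounds no longer match; we have not optimized the exponent. For exactly noiseless data in $\ell_2$, we prove only the worst-case bound.

# Appendix: Complete Proofs

Section A proves an extrapolation inequality used in both lower bounds. Section B proves Theorem 4.3. Section C constructs the moment-matched laws. Section D, the main step, shows that polynomial thresholds cannot distinguish them. Section E deduces Theorem 4.1, and Section F proves Theorems 4.4 and 4.5.

## A Notations and Warmups

We use the coordinates $X=\sqrt k\,\operatorname{diag}(w^\star)\mathbf M^\top x$, which preserve degree. Since $\nu$ is symmetric, we may write
$$X=t+\mathcal N(0,s^2\mathbf I),\qquad s=\sigma\sqrt{k/d},\qquad S=\textstyle\sum_jt_j/\sqrt k .$$
Radii are multiplied by $\sqrt k$, and the shift $bu$ becomes $b\frac{\sqrt k}d\mathbf 1$. Constants in $C$, $\lesssim$ and $\gtrsim$ may depend on the fixed parameters, but never on the polynomial.

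Let $\mathcal P_D$ be the complex univariate polynomials of degree at most $D$. For $q\in\mathcal P_D$, $I=[c-r,c+r]$ and real $x$, the inequalities of Chebyshev and Nikolskii [3] give
$$|q(x)|\le\max\{1,2|x-c|/r\}^D\sup_I|q|,\qquad \sup_I|q|\le\frac{CD^2}{|I|}\int_I|q|.\tag{A.1}$$
Standard facts about subharmonic functions can be found in [13].

**Lemma A.1** (extrapolation into the gap). *There is an absolute constant $C$ such that, for $D\ge3$ and $q\in\mathcal P_D$,*
$$\sup_{w\in\mathbb C,\,|w|\le1/2}|q(w)|\le C\int_{1\le|t|\le D}|q(t)|\,|t|^{-8}e^{-|t|/\log D}\,dt .$$

*Proof.* Call the integrand $f$ and scale $q$ so that $\int f=1$. By (A.1), $|q|\le e^{CD}$ on $1\le|t|\le D$, and then $|q(t)|\le(C|t|/D)^D$ for real $|t|\ge D$.

Write $w=2\zeta/(1+\zeta^2)$ with $|\zeta|<1$. Then $|\zeta|\le|w|\le1/2$, so the Poisson kernel at $\zeta$ is at most $3$. The function $(1+\zeta^2)^Dq(w)$ is a polynomial in $\zeta$, and $\log|1+\zeta^2|$ equals its Poisson integral. On the circle $\zeta=e^{i\omega}$ we have $w=\sec\omega$. Subharmonicity therefore gives
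$$\log|q(w)|\le3\int_{|t|>1}\log^+|q(t)|\,\mathfrak h(t)\,dt,\qquad\mathfrak h(t)=\frac1{\pi|t|\sqrt{t^2-1}} .$$
The range $|t|>D$ contributes $\lesssim\int_D^\infty D\log(Ct/D)\,t^{-2}dt=O(1)$. On the remaining range,
$$\log^+|q|\le8\log|t|+|t|/\log D+3f^{1/3}.$$
The first two terms integrate to $O(1)$ against $\mathfrak h$. So does the third, by Hölder's inequality and $\mathfrak h\in L^{3/2}$. ∎

## B Why High Degree Is Robust

**The polynomial.** By Jackson's theorem [3], some polynomial $A_0$ of degree $O(K)$ maps $[-2K,2K]$ into $[0,1]$, is at most $1/5$ for $|t|\le1/3$, and is at least $4/5$ for $2/3\le|t|\le2K$. Put
$$A(t)=\Pr[\mathrm{Bin}(n,A_0(t))\ge n/2],\qquad p(X)=\textstyle\sum_jX_jA(X_j).$$
For a suitable $n=O(\log d)$, the polynomial $A$ is within $d^{-3}$ of $0$ and $1$ on these two ranges. Hence $p$ has degree $O(K\log d)$, and
$$p(t+e)=\sum_jt_j+\sum_{j:\,t_j\ne0}e_j\pm o(1)\qquad\text{whenever }\|e\|_\infty\le1/3.\tag{B.1}$$

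*Proof of Theorem 4.3.* With probability $1-o(1)$, the vector $t$ has at most $2k$ nonzero entries, each noise coordinate is $o(1)$, and the noise sums to $o(\sqrt k)$ over the support. A perturbation with $\|\delta\|_2=o(1)$ or $\|\delta\|_\infty=o(1/\sqrt k)$ also sums to $o(\sqrt k)$ there. By (B.1), the output is then $\sqrt k\,(S\pm o(1))$. This proves the first claim.

For the second, fix a smooth nonzero $\phi\ge0$ with support in $(1,2)$ and a small constant $\varepsilon>0$. Move each $t_j$ to $t_j+\varepsilon\phi(t_j)/\sqrt k$. With probability $1-o(1)$, this moves $x$ by $O(\varepsilon/\sqrt k)$ in $\ell_2$ and by $O(\varepsilon/k)$ in $\ell_\infty$. It adds $\varepsilon\int\phi\,d\nu+o(1)$ to $S$ in probability, so it flips the label with probability $\Omega(1)$.

The move multiplies the density of $\nu$ by $1+O(1/\sqrt k)$. The $\chi^2$-divergence of the new data law from the old one is thus $(1+O(1/d))^d-1=O(1)$. So a classifier with clean error $o(1)$ outputs the new label at the moved point with probability $1-o(1)$. If its robust error were $o(1)$, it would also output the old label there with probability $1-o(1)$, a contradiction. ∎

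## C A Dense Shift Has the Moments of a Signal

In Sections C–E we assume the hypotheses of Theorem 4.1 and set
$$L=\tfrac13\min\{K,k^{1/40}\},\qquad R=L/D\to\infty .$$
We may take $D\ge3$. Applying Lemma A.1 to $q(R\,\cdot)$ gives
$$\sup_{|w|\le R/2}|q(w)|\le\frac CR\int_{R\le|t|\le L}|q(t)|\,(R/|t|)^8\,dt\qquad(q\in\mathcal P_D).\tag{C.1}$$

**Lemma C.1** (reweighting). *For $0<|a|\le1$ there is a real function $g$, supported on $1\le|t|\le L$, such that*
$$\int qg\,d\nu=\frac{q(a)-q(-a)}{2a}\ \text{ for all }q\in\mathcal P_D,\qquad\|g-t/v\|_{L^2(\nu)}=o(1),\qquad\|g\|_\infty\le L^6 .$$

*Proof.* It suffices to treat real $q$. Write $\|q\|^2=\int_{|t|\le L}q^2d\nu$. By (C.1), Cauchy's estimate and Cauchy–Schwarz,
$$m(q):=\sup_{|w|\le R/4}|q'''(w)|\lesssim R^{-4}\|q\|\Big(\int_R^\infty(R/t)^{16}t^{\alpha+1}dt\Big)^{1/2}\lesssim R^{\alpha/2-3}\|q\| .$$
Since $\alpha<6$, we can choose $T\to\infty$ with $T\le R/4$ and $T^2R^{\alpha/2-3}\to0$. Let
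$$g_0(t)=t\,\mathbb 1_{1\le|t|\le T}\Big/\int_{|t|\le T}t^2d\nu .$$
Then $\|g_0-t/v\|_{L^2(\nu)}\to0$. Taylor's theorem and the symmetry of $\nu$ give
$$\int qg_0\,d\nu=q'(0)+O(T^2m(q)),\qquad\frac{q(a)-q(-a)}{2a}=q'(0)+O(m(q)).$$
So the second functional minus the first has norm $o(1)$ with respect to $\|\cdot\|$. It is represented by a real $g_1\in\mathcal P_D$ with $\|g_1\|=o(1)$.

The density of $\nu$ is $\gtrsim L^{-7}$ on $1\le|t|\le L$, so (A.1) gives $|g_1|\lesssim D^2L^3\|g_1\|=o(L^5)$ there. Take $g=g_0+g_1\mathbb 1_{1\le|t|\le L}$. ∎

Fix a constant $\theta\ne0$. Let $a=\theta\sqrt k/(2d)$ and $\theta'=(1-\frac kd)\theta$, and take $g$ from Lemma C.1. Then $\nu'=(1+\theta'g/\sqrt k)\,\nu$ is a probability measure with $\nu'\ge\nu/2$, because $\int g\,d\nu=0$ and $L^6=o(\sqrt k)$. Define
$$\mu=\big[(1-\tfrac kd)\delta_a+\tfrac kd\nu\big]*\mathcal N(0,s^2),\qquad\mu'=\big[(1-\tfrac kd)\delta_{-a}+\tfrac kd\nu'\big]*\mathcal N(0,s^2).$$
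Since $\frac kd\cdot\frac{\theta'}{\sqrt k}=2a(1-\frac kd)$, the two bracketed measures agree on $\mathcal P_D$. Convolution preserves this, so
$$\int q\,d\mu=\int q\,d\mu'\qquad(q\in\mathcal P_D).\tag{C.2}$$

## D From Moments to Signs

**Proposition D.1.** *Uniformly over real polynomials $p$ of degree at most $D$,*
$$\mathbb E_{\mu^{\otimes d}}\operatorname{sign}p-\mathbb E_{\mu'^{\otimes d}}\operatorname{sign}p=o(1).$$

### D.1 Test Functions and Complex Inputs

Set $\gamma=k^{-1/20}$ and $\kappa=k^{-1/10}$. Let $F$ be either of the functions
$$F_\pm(w)=2\gamma^{-2}|w|^\gamma\pm|w|^{\gamma-1}\operatorname{Re}w,\qquad F_\pm(0)=0 .$$
They are continuous and nonnegative on $\mathbb C$. For $w\ne0$,
$$\Delta F_\pm=|w|^{\gamma-2}\big(2\pm(\gamma^2-1)\cos\arg w\big)\ge|w|^{\gamma-2},\qquad|\nabla^iF|\lesssim\gamma^{-2}|w|^{\gamma-i}\quad(i=0,1,2).\tag{D.1}$$
Throughout, $\omega$ is a uniform angle.

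**Lemma D.2** (gain on an interval). *For nonconstant $q\in\mathcal P_D$ and $I=[c-r,c+r]$, put $Q(\zeta)=q(c+r\cos\zeta)$. Then*
$$\mathbb EF(Q(\omega+i\kappa))-\mathbb EF(Q(\omega))\gtrsim\kappa^2\Big(\sup_I|q|\Big)^{\gamma-2}\Big(\int_I|q'|\Big)^2 .$$

*Proof.* Let $B=2\sup_I|q|$. The function $Q$ is an even trigonometric polynomial of degree at most $D$. Hence $|Q|\le e^{2D\kappa}\sup_I|q|<B$ on the strip $|\operatorname{Im}\zeta|\le2\kappa$.

The function $\Psi(w)=F(w)-\frac14B^{\gamma-2}|w|^2$ is subharmonic on $|w|<B$. This follows from (D.1) away from $0$, and from the local minimum at $0$. So $y\mapsto\mathbb E\Psi(Q(\omega+iy))$ is convex. It is also even, so its value at $\kappa$ is at least its value at $0$.

Write $Q=\sum c_ne^{in\zeta}$ with $c_n=c_{-n}$. By Parseval's identity, the left side of the lemma is therefore at least
$$\tfrac14B^{\gamma-2}\sum_n|c_n|^2(\cosh2n\kappa-1)\ge\tfrac12\kappa^2B^{\gamma-2}\,\mathbb E|Q'(\omega)|^2 .$$
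Finally, $\int_I|q'|=\pi\,\mathbb E|Q'(\omega)|$. ∎

**A common part of $\mu$ and $\mu'$.** Let $\lambda_\pm$ be the law of $\pm(U+L+L\cos\omega)$, with $U$ uniform on $[1,2]$. It has density at most $1$ and is supported on $\pm[1,3L]$. On these intervals, both $\nu*\mathcal N(0,s^2)$ and $\nu'*\mathcal N(0,s^2)$ have density $\gtrsim L^{-7}$.

Also, $\mathcal N(\pm a,s^2)\ge\frac{\sqrt3}2e^{-2a^2/s^2}\,\mathcal N(0,\frac34s^2)$ as measures, and $|a|/s=|\theta|/(2\sigma\sqrt d)\to0$. So for a small constant $c_1>0$, both $\mu$ and $\mu'$ dominate
$$\lambda=\tfrac12\mathcal N(0,\tfrac34s^2)+c_1\tfrac kdL^{-7}(\lambda_++\lambda_-).$$

A centered Gaussian is the law of $r\cos\omega$ with $r$ Rayleigh distributed. Thus $\lambda$ is a mixture of laws of variables $c+r\cos\omega$. Replacing $\omega$ by $\omega+i\kappa$ in each gives a measure $\tilde\lambda$ on $\mathbb C$. Define the probability measures
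$$\tilde\mu=\mu-\lambda+\tilde\lambda,\qquad\tilde\mu'=\mu'-\lambda+\tilde\lambda .$$

### D.2 One Coordinate

**Lemma D.3** (the gain pays for the exchange). *For large $d$ and all $q\in\mathcal P_D$,*
$$\Big|\int F(q)\,d(\mu'-\mu)\Big|\le\int F(q)\,d(\tilde\lambda-\lambda).$$

*Proof.* Assume $q$ is nonconstant. For $r>0$ put
$$w_0=q(0),\qquad V_r=\int_{-r}^r|q'|,\qquad G_r=(|w_0|+V_r)^{\gamma-2}V_r^2 .$$
The map $V\mapsto(|w_0|+V)^{\gamma-2}V^2$ is increasing, so $G_r$ increases with $r$. Write $V=V_{2L}$, $G=G_{2L}$ and $\bar G=\mathbb E\,G_{|Z|}$, where $Z\sim\mathcal N(0,\frac34s^2)$.

*Step 1: the gain.* On $[-r,r]$, Lemma D.2 gives a gain $\gtrsim\kappa^2G_r$. Since $|r\cos\omega|\le r$, the Gaussian part of $\lambda$ gains $\gtrsim\kappa^2\bar G$.

Applying (C.1) to $q'$ gives $V_2\le(C/R)(V-V_2)$. So one of the intervals $\pm[2,2L]$ contributes at least $V/4$ to $V$. Every interval $I$ in the corresponding mixture $\lambda_\pm$ contains it. For such $I$, the variation $V_I=\int_I|q'|$ satisfies $V_I\ge V/4$ and $\sup_I|q|\le|w_0|+5V_I$. By Lemma D.2 and monotonicity, $I$ gains $\gtrsim\kappa^2G$. Since $L^7\le k^{0.175}$,
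$$\int F(q)\,d(\tilde\lambda-\lambda)\gtrsim\kappa^2\big(\bar G+k^{0.825}G/d\big).\tag{D.2}$$

*Step 2: removing an affine part.* Call $q$ *tame* if $V\le|w_0|/2$. In that case let $\ell$ be the first-order Taylor polynomial of $F$ at $w_0$, viewed as a function on $\mathbb R^2$. Otherwise let $\ell=0$. On the real line, $\ell\circ q$ is a polynomial of degree at most $D$. By (C.2), we may replace $F(q)$ on the left side of the lemma by $J=(F-\ell)\circ q$.

Put $W(x)=\max\{1,|x|/L\}^D$, so that $|q(x)-w_0|\le VW(x)$ by (A.1). We claim that
$$|J(x)|\lesssim\gamma^{-2}G\,W(x)^2\qquad(x\in\mathbb R),\tag{D.3}$$
$$|J(x)-J(-x)|\lesssim\gamma^{-2}\sqrt{G\,G_x}\qquad(0<x\le2L).\tag{D.4}$$

Suppose $q$ is tame. Then $|(F-\ell)(w)|\lesssim\gamma^{-2}|w_0|^{\gamma-2}|w-w_0|^2$ for all $w$. This is Taylor's theorem when $|w-w_0|\le|w_0|/2$, and otherwise follows by bounding $F$ and $\ell$ separately with (D.1). This gives (D.3). The curve $q([-x,x])$ has length $V_x$, and along it $|\nabla(F-\ell)|\lesssim\gamma^{-2}|w_0|^{\gamma-2}V$. This gives (D.4).

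Suppose $q$ is not tame. Then $|w_0|<2V$, so $V^\gamma\le9G$ and $|q(x)|\le3VW(x)$. This gives (D.3). For (D.4), use the gradient bound in (D.1) if $V_x\le|w_0|/2$, and the bound on $|F|$ otherwise. In both cases,
$$|J(x)-J(-x)|\lesssim\gamma^{-2}(|w_0|+V_x)^{\gamma-1}V_x=\gamma^{-2}(|w_0|+V_x)^{\gamma/2}\sqrt{G_x}\lesssim\gamma^{-2}\sqrt{G\,G_x}.$$

*Step 3: the loss.* Let $\varphi$ and $\varphi_Z$ be the densities of $\mathcal N(0,s^2)$ and of $Z$, and put $\psi(x)=\varphi(x+a)-\varphi(x-a)$. Then
$$\mu'-\mu=\tfrac{\theta'\sqrt k}d\,(g\nu)*\varphi+(1-\tfrac kd)\,\psi .$$
Since $D\le L$, we have $W(t+x)\le e^{|x|}$ for $|t|\le L$. Also $\|g\|_{L^1(\nu)}=O(1)$. By (D.3), the first term contributes $\lesssim\gamma^{-2}G\sqrt k/d$ to $\int J\,d(\mu'-\mu)$. The part of $\psi$ on $|x|>2L$ obeys the same bound, by the Gaussian tail and $s=O(d^{-1/4})$.

The mean value theorem gives $|\psi(x)|\lesssim\frac{|a|}s(1+\frac{|x|}s)e^{|x|/s}\varphi(x)$, and hence
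$$\int\psi^2/\varphi_Z\lesssim a^2/s^2\lesssim k^{0.2}/d .$$
Since $\psi$ is odd, (D.4) and Cauchy–Schwarz yield
$$\Big|\int_{-2L}^{2L}J\psi\Big|\lesssim\gamma^{-2}\sqrt G\int_0^{2L}|\psi(x)|\sqrt{G_x}\,dx\lesssim\gamma^{-2}k^{0.1}\sqrt{G\bar G/d}.$$
Using $\gamma^{-2}=k^{0.3}\kappa^2$, the total loss is
$$\lesssim\kappa^2\Big(k^{0.8}G/d+k^{0.4}\sqrt{G\bar G/d}\Big).$$
Finally, $\bar G+k^{0.825}G/d\ge2k^{0.4125}\sqrt{G\bar G/d}$. So the loss is $O(k^{-0.0125})$ times the gain (D.2). ∎

### D.3 All Coordinates

*Proof of Proposition D.1.* Assume $p\not\equiv0$, and scale it so that its largest coefficient has absolute value $1$. Let $A,A',\tilde A,\tilde A'$ be the means of $|p|^\gamma$ under the $d$-fold products of $\mu,\mu',\tilde\mu,\tilde\mu'$. Let $Y,Y',\tilde Y$ be the corresponding means of $|p|^{\gamma-1}\operatorname{Re}p$.

*Step 1: replacement.* By Lemma D.3, the integral of $F_\pm(q)$ against $\mu$ or $\mu'$ is at most its integral against $\tilde\mu$ or $\tilde\mu'$, in all four combinations. If all but one coordinate are fixed at complex values, then $p$ becomes an element of $\mathcal P_D$. Replacing coordinates one at a time gives the same inequalities for $F_\pm(p)$ under the product measures. In particular,
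$$|Y-\tilde Y|\le2\gamma^{-2}(\tilde A-A),\qquad|Y'-\tilde Y|\le2\gamma^{-2}(\tilde A-A'),\qquad A\le\tilde A'.\tag{D.5}$$

*Step 2: the total gain is small.* Write a sample from $\mu^{\otimes d}$ as $(c_j+r_j\cos\omega_j)_j$, with $r_j=0$ for coordinates drawn from $\mu-\lambda$. Adding one independent uniform angle to all the $\omega_j$ preserves their joint law. Condition on $(c_j,r_j,\omega_j)_j$ and set
$$Q(\zeta)=p\big((c_j+r_j\cos(\omega_j+\zeta))_j\big).$$
Because $p$ has total degree at most $D$, the function $e^{iD\zeta}Q(\zeta)$ is a polynomial in $e^{i\zeta}$. The circular means of the $\gamma$-th power of its modulus increase with the radius. Hence
$$\mathbb E_\omega|Q(\omega+i\kappa)|^\gamma\le e^{\gamma D\kappa}\,\mathbb E_\omega|Q(\omega)|^\gamma .$$
Averaging gives $\tilde A\le e^{\gamma D\kappa}A$, and likewise $\tilde A'\le e^{\gamma D\kappa}A'$. With (D.5), we obtain $A'\ge e^{-\gamma D\kappa}A$ and
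$$|Y-Y'|\lesssim(D\kappa/\gamma)\,A\le k^{-1/40}A.\tag{D.6}$$

*Step 3: $|p|^\gamma$ is almost $1$.* Both real product measures are mixtures of Gaussians $\mathcal N(t,s^2\mathbf I)$ with $\|t\|_\infty\le d$ and $1/d\le s\le1$. The substitution that standardizes such a Gaussian multiplies the largest coefficient by at most $d^{O(D)}$. So do its inverse and the changes between the monomial and Hermite bases. Hence $d^{-CD}\le\|p\|_2\le d^{CD}$ under each of these Gaussians.

The Carbery–Wright inequality [5] states that $\Pr[|p|\le\varepsilon^D\|p\|_2]\le CD\varepsilon$ under a Gaussian measure. Take $\varepsilon=1/d$ and note that $\gamma D\log d\to0$. Then $|p|^\gamma\ge1-o(1)$ with probability $1-o(1)$, while $\mathbb E|p|^\gamma\le(\mathbb Ep^2)^{\gamma/2}\le1+o(1)$.

So $\mathbb E\big||p|^\gamma-1\big|=o(1)$ under both measures. Thus $A=1+o(1)$, and $Y,Y'$ are within $o(1)$ of the two means of $\operatorname{sign}p$. Now apply (D.6). ∎

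## E Why Low Degree Is Non-Robust

### E.1 Reduction to One Dimension

Let $h_b=\operatorname{sign}p(x+bu)$. For fixed $\theta\neq0$, the likelihood ratio for replacing $\nu$ by $\nu'$ is
$$\Lambda_\theta=\prod_j\big(1+\theta'g(t_j)/\sqrt k\big),$$
and we set $\Lambda_0=1$.

The measure $\mu^{\otimes d}$ differs from the law of $X+a\mathbf 1$ only in that the active coordinates are not shifted. Conditioning on $t$ shows that their total variation distance is at most $|a|\sqrt k/s=o(1)$. Likewise, $\mu'^{\otimes d}$ is within $o(1)$ of the law of $X-a\mathbf 1$ reweighted by $\Lambda_\theta$. Applying Proposition D.1 to $x\mapsto p(x+(b+\theta/2)u)$ gives, for all fixed $b$ and $\theta$,
$$\mathbb E\,h_{b+\theta}=\mathbb E[\Lambda_\theta h_b]+o(1).\tag{E.1}$$

By Lemma C.1 and Chebyshev's inequality, $\sum_jg(t_j)/\sqrt k-S/v\to0$ and $\sum_jg(t_j)^2/k\to1/v$ in probability. Also $\|g\|_\infty=o(\sqrt k)$. Expanding the logarithm, we get
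$$\Lambda_\theta-\exp\big(\theta S/v-\theta^2/(2v)\big)\to0\quad\text{in probability.}\tag{E.2}$$
Both $\Lambda_\theta$ and its limit in distribution have mean $1$, so $\Lambda_\theta$ is uniformly integrable.

It suffices to show that every subsequence has a further subsequence along which Theorem 4.1 holds. Let $\Gamma=\mathbb Q+\rho\mathbb Q$, and pass to a subsequence along which $(S,(h_b)_{b\in\Gamma})$ converges in law. In the limit, $S\sim\mathcal N(0,v)$, and we set $H_b(r)=\mathbb E[h_b\mid S=r]\in[-1,1]$.

The exponential in (E.2) shifts the mean of $S$ by $\theta$. Using (E.1) twice, we find that for $b,\theta\in\Gamma$,
$$\mathbb EH_b(S+\theta)=\mathbb E\,h_{b+\theta}=\mathbb EH_0(S+b+\theta).$$
The outer expressions are continuous in $\theta$, and convolution with a Gaussian is injective on $L^\infty$. Therefore
$$H_b(r)=H_0(r+b)\quad\text{for almost every }r\text{ and all }b\in\Gamma.\tag{E.3}$$

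### E.2 Proof of Theorem 4.1 and Corollary 4.2

*Part (a).* Fix an integer $n$, let $\varepsilon=\rho/n$, and allow only the shifts $i\varepsilon u$ with integer $|i|\le n$. By (E.3), the limiting robust error is at least $\mathbb E\,e(S)$, where
$$e(r)=\max_{|i|\le n}\tfrac12\big(1-\operatorname{sign}(r)H_0(r+i\varepsilon)\big).$$
We have $H_0=\frac12\int_{-1}^1\operatorname{sign}(H_0-c)\,dc$, and thresholding commutes with maxima and minima. So it suffices to bound $\mathbb E\,e(S)$ when $H_0$ takes values $\pm1$.

Consider a coset of $\varepsilon\mathbb Z$ that avoids $0$. If it has points $r'<0<r$ with $e(r')=e(r)=0$, then $r-r'>2\rho$. Otherwise some point of the coset would be within $\rho$ of both, and $H_0$ would take both signs there. So $e=1$ at all points of the coset in some open interval of length at least $2\rho$ that contains $0$.

Such an interval has Gaussian mass at least that of $[0,2\rho]$. Comparing the Riemann sum with the integral, and averaging over cosets, gives $\mathbb E\,e(S)\ge\Phi(2\rho/\sqrt v)-\frac12-O(\varepsilon)$. Let $n\to\infty$.

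*Part (b).* Here $H_0=\operatorname{sign}$ almost everywhere. By (E.3), $h_b=\operatorname{sign}(S+b)$ almost surely in the limit. The shift $b=-\rho y$ thus causes an error exactly when $|S|<\rho$.

*Part (c).* Let $N=\langle\mathbf Mw^\star,\xi\rangle\sim\mathcal N(0,\sigma^2)$. Shifting the input by $bu$ is the same as reweighting by $\exp(bN/\sigma^2-b^2/(2\sigma^2))$. Pass to a limit of $(S,N,h_0)$, and put $H(r,r')=\mathbb E[h_0\mid S=r,N=r']$.

By (E.1) and (E.2), $\mathbb EH(S+\theta,N+b)$ depends only on $\theta+b$. Injectivity of Gaussian convolution shows that $H$ is almost everywhere a function of $r+r'$. So the error is at least the Bayes error for predicting $\operatorname{sign}S$ from $S+N$, which is $\frac1\pi\arctan(\sigma/\sqrt v)$. ∎

*Proof of Corollary 4.2.* The adversary adds Gaussian noise of level $\sigma=k^{-1/10}$ and then uses the attack in part (a). For fixed $\rho$, the total perturbation has $\ell_\infty$ norm $o(1/\sqrt d)$ with probability $1-o(1)$. Let $\rho\to\infty$. ∎

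## F Worst-Case Bounds Through Margin

**Lemma F.1** (robustness gives margin). *Let $\mathcal B$ be compact and convex, let $0<\varepsilon<1$, and let $p$ have degree at most $D$ with $\max_{\mathcal B}|p|=1$. There is a polynomial $\bar p$ of degree at most $D$, with $|\bar p|\le1$ on $\mathcal B$, such that for all $x\in\mathcal B$ and $y=\pm1$,*
$$yp\ge0\text{ on }x+\varepsilon(\mathcal B-x)\quad\Longrightarrow\quad y\,\bar p(x)\ge(\varepsilon/C)^D .$$

*Proof.* Choose $x^\star\in\mathcal B$ with $|p(x^\star)|=1$. Put $q_x(r)=p(x+r(x^\star-x))$ and $\bar p(x)=\frac1\varepsilon\int_0^\varepsilon q_x(r)\,dr$. The degree bound and the bound on $\mathcal B$ are immediate. Under the hypothesis, $y\bar p(x)$ is the average of $|q_x|$ on $[0,\varepsilon]$. By (A.1),
$$1=|q_x(1)|\le(4/\varepsilon)^D\cdot CD^2\cdot y\bar p(x).\qquad∎$$

### F.1 Proof of Theorem 4.4

Put $K=\sqrt k$. After rescaling, $\mathcal Z$ consists of the vectors $t$ with $\|t\|_2\le K$, $|\sum_jt_j|\ge K$, and all nonzero entries of magnitude at least $1$.

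Part (a) is achieved by $\sum_jX_j$. The upper bound in (b) follows from (B.1), since the perturbation sums to at most $K/4$ over the support.

For (c), let $n=2\lfloor k/8\rfloor$ and take a vector with $n/2$ entries $3/2$ and $n/2$ entries $-3/2$. Adding $K/n$, or $-K/n$, to these entries gives two points of $\mathcal Z$ with opposite labels. Each is within $\sqrt5$ of that vector in $\ell_2$, and within $5/K$ in $\ell_\infty$.

For the lower bound in (b), let $D=\lfloor\eta K/(10\log^2d)\rfloor$. Suppose $p$ has degree at most $D$ and is robust on $\mathcal Z$ at rescaled $\ell_\infty$ radius $(1+\eta)K/d$. This cube lies inside the corresponding $\ell_2$ ball, so a contradiction proves both versions.

*Two laws with equal moments.* Let $a=(1+\eta/2)K/d$ and $\beta=1/\log D$. By Lemma A.1, Cauchy's estimate and the Hahn–Banach theorem, there is a real function $\psi$ on $1\le|t|\le D$ with
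$$\int q\psi=\frac{q(a)-q(-a)}{2a}\quad(q\in\mathcal P_D),\qquad|\psi(t)|\le C|t|^{-8}e^{-\beta|t|}.$$
The odd part of $\psi$ has the same properties, so assume $\psi$ is odd. Let $\mu_+$ be the probability measure proportional to $\delta_{-a}+2a\max\{\psi,0\}\,dt$, and let $\mu_-$ be its reflection. Their difference is proportional to $\delta_{-a}-\delta_a+2a\psi\,dt$, so they agree on $\mathcal P_D$.

*They almost always have opposite labels.* Draw $X\sim\mu_+^{\otimes d}$ and let $t_j=X_j\mathbb 1_{|X_j|\ge1}$. Then $\|X-t\|_\infty\le a$. Since $\psi$ is odd and $\int t\psi=1$,
$$\mathbb E\,t_j=a\,(1-O(a)),\qquad\mathbb E\big[t_j^2e^{\beta|t_j|}\big]\le Ca .$$
So $\mathbb E\sum_jt_j\ge(1+\eta/3)K$. Markov's inequality for $e^{-\beta\sum t_j}$ and for $e^{\beta\sum|t_j|}$ gives
$$\Pr\Big[\sum_jt_j<K\Big]\le e^{-\beta\eta K/3+C\beta^2K},\qquad\Pr\Big[\sum_j|t_j|>K^2/D\Big]\le e^{-\beta K^2/D+C\beta K}.$$
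Also $\|t\|_2^2\le D\sum_j|t_j|$. Hence $t$ lies in $\mathcal Z$ and has label $+1$, except with probability at most $\epsilon_0=2e^{-\eta K/(4\log d)}$. The same holds for $\mu_-$ with label $-1$.

*The contradiction.* Normalize $p$ and apply Lemma F.1 with $\mathcal B=[-K,K]^d$ and $\varepsilon=\eta/(4d)$. Since $a+2K\varepsilon=(1+\eta)K/d$, the polynomial $\bar p$ has margin at least $d^{-2D}$ at every non-exceptional $X$. Thus
$$\mathbb E_{\mu_+^{\otimes d}}\bar p\ge(1-\epsilon_0)d^{-2D}-\epsilon_0>0,$$
because $d^{-2D}\ge e^{-\eta K/(5\log d)}$. In the same way, $\mathbb E_{\mu_-^{\otimes d}}\bar p<0$. But the two expectations are equal, since the moments match. ∎

### F.2 Proof of Theorem 4.5

Let $p$ be a robust sign representation of $f$ of degree $D$. Apply Lemma F.1 with $\mathcal B=[-1,1]^n$ and $\varepsilon=1/6$. The resulting $\bar p$ is bounded by $1$ on the cube and has margin $2^{-O(D)}$ on $\mathcal X$. So $\operatorname{mdeg}(f)=O(D)$.

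For the converse we use Sherstov's theorem [14]. It states that for every polynomial $p:\{\pm1\}^n\to[-1,1]$ and every $\epsilon>0$, some polynomial $P$ of degree $O(\deg p+\log(1/\epsilon))$ satisfies $|P(x+\delta)-p(x)|<\epsilon$ for all $x\in\{\pm1\}^n$ and $\|\delta\|_\infty\le1/3$. Taking $\epsilon=2^{-\operatorname{mdeg}(f)}$ gives $\deg^{\rm rob}_\pm(f)=O(\operatorname{mdeg}(f))$.

Finally, [15, Theorem 1.1] gives an explicit halfspace $f$ and a constant $c>0$ such that every polynomial $p$ of degree at most $cn$ has $\max|f-p|\ge1-2^{-cn}$ on the cube. A polynomial witnessing $\operatorname{mdeg}(f)=D$ has $\max|f-p|\le1-2^{-D}$, so $D\ge cn$. Since $\operatorname{mdeg}(f)\le n$ always holds, the theorem follows. ∎
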